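# A short proof of asymptotic normality for the unbalanced distributed estimator of the precision matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nezakati and Pircalabelu [2023] combine de-biased graphical Lasso estimators from sub-samples of unequal sizes and show that each entry of the result is asymptotically normal. Their proof rests on the single-sample theory of the de-biased estimator and, through it, on the primal-dual witness analysis of the graphical Lasso. We give a short proof that needs neither. Starting from the optimality conditions, we bound the fourth moment of one error norm on each machine. The triangle inequality then reduces the theorem to the central limit theorem for an i.i.d. sum. The argument also allows denser graphs and more machines, and it sharpens the convergence rate.

**Keywords:** Gaussian graphical models, Graphical Lasso, De-biased estimator, Unbalanced distributed setting, Continuity method.

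## 1 Introduction

The graphical Lasso (Friedman et al. [2008]) estimates a sparse precision matrix, and its de-biased version (Janková and van de Geer [2015]) yields confidence intervals for the entries. For data held on $K$ machines, Arroyo and Hou [2016] averaged de-biased estimators from sub-samples of equal size. Nezakati and Pircalabelu [2023] allowed unequal sizes and weighted each estimator by its inverse estimated variance. Their main result, Theorem 1 together with the remainder bound of their Lemma 1, is the asymptotic normality of this combination. Nezakati and Pircalabelu [2024] extended the approach to conditional graphical models.

The existing proof has three layers. Ravikumar et al. [2011] bound the error of the graphical Lasso using a restricted optimization problem, a series expansion of the matrix inverse, Brouwer's fixed point theorem and a check of dual feasibility. The sharper analysis of Graczyk et al. [2025] also uses a witness and a fixed point. From this error bound, Janková and van de Geer [2015] derive a linear expansion and a rate for the estimated variance, and they verify a Lindeberg condition. Finally, Nezakati and Pircalabelu [2023] combine these results over the machines through iterated limits and dominated convergence.

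The proof below replaces all three layers. A Schur complement inequality shows that the error of the graphical Lasso cannot lie in a certain interval. The error starts at zero and varies continuously as the noise and the penalty are turned on, so it stays below that interval. We convert this into a moment bound, which controls both the remainders and the random weights and can be summed over any number of machines. Beyond elementary facts, we use only the existence and optimality conditions of the graphical Lasso, a chi-square tail bound and Lyapunov's central limit theorem.

Several ingredients have precedents. The Schur complement step adapts an argument for the linear Lasso in Bühlmann and van de Geer [2011, Chapter 7], and the continuity method is classical. The algebraic form of the remainder appears in van de Geer [2014, Section 2.6.3]. Its order, in probability and for one sample, is in Janková and van de Geer [2015, Lemma 1(ii)]. The trace identity in Lemma 2 expresses the zero duality gap used by Banerjee et al. [2008]. Bounding local moments by splitting off a rare event is a standard device in distributed estimation, see Zhang et al. [2013].

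Section 2 fixes notation. Section 3 treats one machine, Section 4 proves the main theorem, and Section 5 concludes. Appendix A, which the proof does not use, explains why the penalty cannot be too small.

## 2 Notation and preliminaries

Let $X_1,\dots,X_K$ be independent data matrices, where $X_k$ has $n_k$ i.i.d. rows with law $\mathcal N_p(0,\Sigma)$ and $p\ge2$. Put $n=\sum_k n_k$, $n_\dagger=\min_k n_k$, $\Theta=\Sigma^{-1}$ and

$$
\hat\Sigma_k=X_k^\top X_k/n_k,\qquad W_k=\hat\Sigma_k-\Sigma,\qquad \pi_k=n_k/n,\qquad r_k=\sqrt{(\log p)/n_k}.
$$

Let $S=\{(a,b):\Theta_{ab}\ne0\}$, and let $d$ be the largest number of non-zero entries in a row of $\Theta$. Both include the diagonal.

We write $\|A\|_\infty$ and $\|A\|_1$ for the elementwise norms, $\|A\|_{1,\mathrm{off}}=\sum_{a\neq b}|A_{ab}|$, and $|||A|||_\infty=\max_a\sum_b|A_{ab}|$. The last norm is submultiplicative, and

$$
\|ABC\|_\infty\le|||A|||_\infty\,\|B\|_\infty\,|||C^\top|||_\infty .
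$$

Matrices are also viewed as vectors indexed by ordered pairs, so that $\Gamma=\Sigma\otimes\Sigma$ acts by $\Gamma A=\Sigma A\Sigma$. Set $\kappa_\Sigma=|||\Sigma|||_\infty$ and $\kappa_\Gamma=|||(\Gamma_{SS})^{-1}|||_\infty$.

Limits are taken as $n\to\infty$. All parameters may depend on $n$, and implicit constants are uniform in $k$ and in the matrix indices. We write $\xi=\mathcal O_*(x)$ if $(\mathbb E|\xi|^q)^{1/q}=\mathcal O(x)$ for every fixed $q\ge1$. By the inequalities of Minkowski and Hölder, such bounds can be added and multiplied.

Lemma 1 of Laurent and Massart [2000] gives $\mathbb P(|\chi^2_m/m-1|>2\sqrt{x/m}+2x/m)\le2e^{-x}$ for $x>0$. Apply it to the sample means of the two squares in $4X^aX^b=(X^a+X^b)^2-(X^a-X^b)^2$, where $X^a$ and $X^b$ are coordinates of an observation. A union bound yields

$$
\mathbb P\Big(\|W_k\|_\infty>2\|\Sigma\|_\infty\big(\sqrt{x/n_k}+x/n_k\big)\Big)\le4p^2e^{-x}. \tag{1}
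$$

## 3 Penalized estimation on one sub-sample

Machine $k$ computes the graphical Lasso and its de-biased version,

$$
\hat\Theta_k=\arg\min_{A\succ0}\big\{\operatorname{trace}(\hat\Sigma_kA)-\log\det A+\lambda_k\|A\|_{1,\mathrm{off}}\big\},\qquad
\hat\Theta_k^d=2\hat\Theta_k-\hat\Theta_k\hat\Sigma_k\hat\Theta_k. \tag{2}
$$

We work under the following assumptions.

**(A1)** For some $\alpha\in(0,1]$, $\max_{e\in S^c}\|\Gamma_{eS}(\Gamma_{SS})^{-1}\|_1\le1-\alpha$. The quantities $1/\alpha$, $\kappa_\Sigma$ and $\kappa_\Gamma$ are $\mathcal O(1)$.

**(A2)** The eigenvalues of $\Theta$ lie in $[1/\Lambda,\Lambda]$ for a constant $\Lambda$.

**(A3)** The penalties satisfy $\lambda_k\asymp r_k$, with $\lambda_k\ge60\,\alpha^{-1}\|\Sigma\|_\infty r_k$.

**(A4)** The sparsity satisfies $d\sqrt{(\log p)/n_\dagger}\to0$.

*Remark 1* Assumptions (A1) and (A2) are those of Nezakati and Pircalabelu [2023], and (A4) follows from their condition $d^{3/2}=o(\sqrt{n_\dagger}/\log p)$. Their $d$ omits the diagonal, which changes it by a factor of at most two for a non-empty graph.

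They write $\lambda_k\asymp r_k$ without specifying the constant. A lower bound is implicit, because the remainder estimate they import is proved for penalties exceeding $128\,\alpha^{-1}\|\Sigma\|_\infty r_k$ (Janková and van de Geer [2015, Lemma 1]). Assumption (A3) admits all those penalties. We claim no limit theorem below its threshold, and Appendix A shows that the standardized estimator can diverge when the constant is small.

The assumptions have two immediate consequences. The first is

$$
M:=|||\Theta|||_\infty\le\kappa_\Gamma\kappa_\Sigma=\mathcal O(1).
$$

Indeed, with $e_a$ the $a$-th unit vector, $A=\Theta e_ae_a^\top$ is supported on $S$ and satisfies $\Gamma A=e_ae_a^\top\Sigma$. Thus $A_S=(\Gamma_{SS})^{-1}(e_ae_a^\top\Sigma)_S$, and the symmetry of $\Gamma_{SS}$ gives $\|A\|_1\le\kappa_\Gamma\kappa_\Sigma$.

The second is that, for large $n$,

$$
\mathbb P(\|W_k\|_\infty>\alpha\lambda_k/4)\le4p^{-40},\qquad
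\|W_k\|_\infty=\mathcal O_*(r_k),\qquad
1/\hat\Sigma_{aa,k}=\mathcal O_*(1). \tag{3}
$$

For the first bound, take $x=42\log p$ in (1) and use $2\sqrt{42}<15$ and $r_k\to0$. For the second, $x=2\log p+z$ gives $\mathbb P(\|W_k\|_\infty>8\|\Sigma\|_\infty r_k(1+z))\le4e^{-z}$ for $z\ge0$. The third follows from (A2), $n_\dagger\to\infty$ and the formula $\mathbb E(m/\chi_m^2)^q=\prod_{j=1}^q(1-2j/m)^{-1}$ for integers $q<m/2$.

In the rest of this section we drop the index $k$. The matrix $\hat\Sigma$ is positive semidefinite and almost surely has a positive diagonal. For any such matrix and any $\lambda>0$, the minimizer in (2) exists, is unique, and satisfies the Karush-Kuhn-Tucker condition

$$
\hat\Theta^{-1}=\hat\Sigma+\lambda D, \tag{4}
$$

where $D$ is symmetric with zero diagonal, $\|D\|_\infty\le1$, and $D_{ab}\hat\Theta_{ab}=|\hat\Theta_{ab}|$ for $a\ne b$ (Ravikumar et al. [2011, Lemma 3]). Define

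$$
H=\hat\Theta-\Theta,\qquad y=|||H|||_\infty,\qquad E=\hat\Theta^{-1}-\Sigma=W+\lambda D,\qquad \eta=\lambda+\|W\|_\infty .
$$

Then $\|E\|_\infty\le\eta=\mathcal O_*(r)$ and $\|\hat\Sigma\|_\infty=\mathcal O_*(1)$. Moreover,

$$
H=-\Theta E\hat\Theta=-\hat\Theta E\Theta. \tag{5}
$$

The first lemma is deterministic.

**Lemma 1** *Under* (A1), *if $\|W\|_\infty\le\alpha\lambda/4$ and $2\kappa_\Gamma d\lambda<\alpha/(8\kappa_\Sigma)$, then $y\le2\kappa_\Gamma d\lambda$.*

*Proof* Suppose first that $y\le\alpha/(8\kappa_\Sigma)$, and put $G=\Gamma H=\Sigma H\Sigma$. By (5), $\Sigma H(\Sigma+E)=-E$. Since $\|E\|_\infty\le2\lambda$,

$$
\|G+\lambda D\|_\infty=\|W+\Sigma HE\|_\infty\le\alpha\lambda/4+2\lambda\kappa_\Sigma y\le\alpha\lambda/2 .
$$

Hence $\|G\|_\infty\le(1+\alpha/2)\lambda$. For $e\in S^c$ we have $H_e=\hat\Theta_e$, so $H_eG_e\le-(1-\alpha/2)\lambda|H_e|$.

Let $B=\Gamma_{S^cS}(\Gamma_{SS})^{-1}$. The Schur complement $\Gamma_{S^cS^c}-B\Gamma_{SS^c}$ is positive definite and maps $H_{S^c}$ to $G_{S^c}-BG_S$. By (A1),

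$$
0\le H_{S^c}^\top(G_{S^c}-BG_S)
\le\Big\{-\big(1-\tfrac\alpha2\big)+(1-\alpha)\big(1+\tfrac\alpha2\big)\Big\}\lambda\|H_{S^c}\|_1
=-\tfrac{\alpha^2}{2}\lambda\|H_{S^c}\|_1 .
$$

Thus $H_{S^c}=0$ and $H_S=(\Gamma_{SS})^{-1}G_S$. Each row of $H$ has at most $d$ non-zero entries, all of size at most $2\kappa_\Gamma\lambda$, so $y\le2\kappa_\Gamma d\lambda$.

To remove the initial supposition, replace $(\hat\Sigma,\lambda)$ in (2) by $(\Sigma+tW,t\lambda)$ for $0\le t\le1$. Call the minimizer $\Theta_t$, so that $\Theta_0=\Theta$ and $\Theta_1=\hat\Theta$. This path is continuous. Indeed, the objective at $t$ is strictly larger on any small sphere around $\Theta_t$ than at its centre. The inequality persists for nearby values of $t$, and convexity keeps their minimizers inside the sphere.

The argument above, applied to $(tW,t\lambda)$, shows that $|||\Theta_t-\Theta|||_\infty$ never lies in the non-empty interval $\big(2\kappa_\Gamma d\lambda,\ \alpha/(8\kappa_\Sigma)\big]$. It is continuous and starts at zero, so it stays below this interval. □

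**Lemma 2** *Under* (A1)–(A4), $(\mathbb E\,y^4)^{1/4}=\mathcal O(dr)$.

*Proof* Where Lemma 1 does not apply, a crude bound suffices. Multiplying (4) by $\hat\Theta$ and taking traces gives

$$
\operatorname{trace}(\hat\Sigma\hat\Theta)+\lambda\|\hat\Theta\|_{1,\mathrm{off}}=p.
$$

Both terms are non-negative, so $\sum_a\hat\Sigma_{aa}\hat\Theta_{aa}\le p+\|\hat\Sigma\|_\infty\,p/\lambda$. Since $\hat\Theta$ is positive definite, (3) yields

$$
\|\hat\Theta\|_\infty=\max_a\hat\Theta_{aa}\le p\big(1+\|\hat\Sigma\|_\infty/\lambda\big)\sum_a1/\hat\Sigma_{aa}=\mathcal O_*(p^2/r).
$$

Using (5) twice gives $H=-\Theta(E-E\hat\Theta E)\Theta$, whence

$$
y\le M^2p\big(\eta+p^2\eta^2\|\hat\Theta\|_\infty\big)=\mathcal O_*(p^5r).
$$

By (3) and (A4), for large $n$ Lemma 1 applies outside an event of probability at most $4p^{-40}$. The Cauchy-Schwarz inequality gives

$$
\mathbb E\,y^4\le(2\kappa_\Gamma d\lambda)^4+2p^{-20}(\mathbb E\,y^8)^{1/2}=\mathcal O(d^4r^4).\qquad\square
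$$

## 4 Limit distribution of the combined estimator

Let $\sigma_{ab}^2=\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2$ and $\hat\sigma_{ab,k}^2=\hat\Theta_{aa,k}\hat\Theta_{bb,k}+\hat\Theta_{ab,k}^2$. Put $u_{ab,k}=\sigma_{ab}^2/\hat\sigma_{ab,k}^2$ and $\bar u_{ab}=\sum_k\pi_ku_{ab,k}$. The estimator of Nezakati and Pircalabelu [2023] and its standardization are

$$
\hat\Delta_{ab}=\frac1{\bar u_{ab}}\sum_{k=1}^K\pi_ku_{ab,k}\hat\Theta^d_{ab,k},\qquad
T_{ab}=\Big(\sum_{k=1}^K\frac{n_k}{\hat\sigma^2_{ab,k}}\Big)^{1/2}(\hat\Delta_{ab}-\Theta_{ab}).
$$

Set $L_k=\Theta W_k\Theta$ and define $R_k$ by $\hat\Theta_k^d-\Theta=-L_k+R_k$. Then $T_{ab}=-W_{ab,\dagger}+R_{ab,\dagger}$, where

$$
W_{ab,\dagger}=\frac{\sqrt n}{\sigma_{ab}\sqrt{\bar u_{ab}}}\sum_k\pi_ku_{ab,k}L_{ab,k},\qquad
R_{ab,\dagger}=\frac{\sqrt n}{\sigma_{ab}\sqrt{\bar u_{ab}}}\sum_k\pi_ku_{ab,k}R_{ab,k}. \tag{6}
$$

These are the two terms of their equation (9). The linear term is printed there with the opposite sign, which does not affect its limit law.

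**Lemma 3** *Under* (A1)–(A4),

$$
\mathbb E\max_{a,b}|u_{ab,k}-1|=\mathcal O(dr_k),\qquad
\mathbb E\max_{a,b}\big\{|(u_{ab,k}-1)L_{ab,k}|+u_{ab,k}|R_{ab,k}|\big\}=\mathcal O(dr_k^2).
$$

*Proof* Drop $k$ and let $h=y(2M+y)$. By Lemma 2 and (A4), $(\mathbb E\,h^2)^{1/2}=\mathcal O(dr)$. Equation (4) gives $\hat\Theta^d=\hat\Theta+\lambda\hat\Theta D\hat\Theta$, and substituting (5) gives

$$
R=\lambda HD\hat\Theta-\Theta WH. \tag{7}
$$

Expanding the products in $\hat\sigma^2_{ab}$ shows that $|\hat\sigma_{ab}^2-\sigma_{ab}^2|\le2h$. Also, positive definiteness and (4) give $\hat\Theta_{aa}\ge1/(\hat\Theta^{-1})_{aa}=1/\hat\Sigma_{aa}$, so $1/\hat\sigma_{ab}^2\le\|\hat\Sigma\|_\infty^2$. Therefore, for all $(a,b)$,

$$
|R_{ab}|\le\eta h,\qquad |L_{ab}|\le M^2\eta,\qquad
|u_{ab}-1|\le2\|\hat\Sigma\|_\infty^2h,\qquad u_{ab}\le2M^2\|\hat\Sigma\|_\infty^2 .
$$

Both claims follow from the Cauchy-Schwarz inequality, since $\|\hat\Sigma\|_\infty=\mathcal O_*(1)$ and $\eta=\mathcal O_*(r)$. □

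The sub-sample sizes now cancel, because $\pi_kr_k^2=(\log p)/n$ for every $k$.

**Theorem 1** *Under* (A1)–(A4), *for every $(a,b)$,*

$$
R_{ab,\dagger}=\mathcal O_p\big(Kd(\log p)/\sqrt n\big).
$$

*If moreover $K=o\big(\sqrt n/(d\log p)\big)$, then $R_{ab,\dagger}=o_p(1)$, and both $W_{ab,\dagger}$ and $T_{ab}$ converge weakly to $\mathcal N(0,1)$.*

*Proof* Sum the bounds of Lemma 3 with weights $\pi_k$. By Markov's inequality and (A4),

$$
\begin{gathered}
\max_{a,b}|\bar u_{ab}-1|=o_p(1),\\
\max_{a,b}\sum_k\pi_k\big\{|(u_{ab,k}-1)L_{ab,k}|+u_{ab,k}|R_{ab,k}|\big\}=\mathcal O_p\big(Kd(\log p)/n\big).
\end{gathered} \tag{8}
$$

Since $\sigma_{ab}\ge1/\Lambda$, inserting (8) in (6) proves the bound on $R_{ab,\dagger}$. Under the condition on $K$, it also gives

$$
W_{ab,\dagger}=(1+o_p(1))\,\frac{\sqrt n}{\sigma_{ab}}\sum_k\pi_kL_{ab,k}+o_p(1).
$$

The last sum equals $n^{-1}\sum_{i=1}^n(Y_i^aY_i^b-\Theta_{ab})$, where $Y_1,\dots,Y_n$ are the observations multiplied by $\Theta$. These vectors are i.i.d. $\mathcal N_p(0,\Theta)$. The summands therefore have mean zero, variance $\sigma_{ab}^2\ge\Lambda^{-2}$ and, by (A2), uniformly bounded fourth moments. Lyapunov's central limit theorem and Slutsky's lemma complete the proof. □

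*Remark 2* Nezakati and Pircalabelu [2023] assume $K=\mathcal O(n^{1/2-\epsilon}/(d\log p))$ with $\epsilon\in[1/6,1/2)$, which implies the condition above. In view of Remark 1, Theorem 1 contains both their Theorem 1 and their Lemma 1. It does not need their assumption that the proportions $n_k/n$ converge. Each of $p$ and $K$ may stay bounded or grow with $n$.

The convergence rate follows from the same estimates.

**Theorem 2** *Under* (A1)–(A4),

$$
\|\hat\Delta-\Theta\|_\infty=\mathcal O_p\Big(\sqrt{(\log p)/n}+Kd(\log p)/n\Big).
$$

*Proof* By (8), it suffices to bound $\|\sum_k\pi_kL_k\|_\infty\le M^2\|\sum_k\pi_kW_k\|_\infty$. This is $\mathcal O_p(\sqrt{(\log p)/n})$ by (1) applied to the pooled sample. □

*Remark 3* Since $K/n\le1/n_\dagger$, under (A4) this sharpens Theorem 2 of Nezakati and Pircalabelu [2023], whose leading term is $d\sqrt{(\log p)/n_\dagger}$. It matches the rate that Arroyo and Hou [2016] obtained for the simple average with equal sub-samples and $K<p$.

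## 5 Conclusion

The asymptotic normality of the unbalanced distributed estimator follows from a fourth-moment bound on $|||\hat\Theta_k-\Theta|||_\infty$. That bound comes from the optimality conditions and continuity, with no witness construction or fixed point theorem. Each machine then contributes an expected error of order $d(\log p)/n$, whatever its size. What remains is an i.i.d. average that does not depend on how the data were split.

## Appendix A A lower bound on the penalty is needed

Take $\Theta=I$, so that $d=1$. Let $K=p\to\infty$ and

$$
n_k=\lceil2^{-k}p^{7/2}+p^{9/4}\rceil,\qquad\lambda_k=r_k/4 .
$$

Then $n\sim p^{7/2}$, $n_k/n\to2^{-k}$ and $K=\mathcal O(n^{1/3}/\log p)$. Thus all the conditions of Nezakati and Pircalabelu [2023] hold if an arbitrary constant is allowed in $\lambda_k\asymp r_k$. We show that $T_{11}\to\infty$ in probability.

By (1), with probability tending to one, $\|W_k\|_\infty\le15r_k$ for all $k$. Since $\max_k pr_k\to0$, on this event $\hat\Sigma_k$, $\hat\Theta_k^{-1}$, $\hat\Theta_k$ and $\hat\Theta_k^d$ all approach $I$ in $|||\cdot|||_\infty$, uniformly in $k$. By (5), $\|H_k\|_\infty=\mathcal O(r_k)$, so $u_{11,k}=1+\mathcal O(r_k)$. Since also $L_{11,k}=\mathcal O(r_k)$, the argument of Theorem 1 gives $W_{11,\dagger}=\mathcal O_p(1)$.

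For $\Theta=I$, equations (5) and (7) give $R=\lambda(HD+DH)+E\hat\Theta^dE$. Here $(HD)_{11}=\sum_{j\ge2}|H_{1j}|\ge0$, and eventually $\hat\Theta^d\succeq I/2$. Hence

$$
R_{11,k}\ge\tfrac12\sum_jE_{1j,k}^2\ge\tfrac12\lambda_k^2N_k,\qquad N_k=\#\{j\ge2:|W_{1j,k}|\ge2\lambda_k\}.
$$

Given the first coordinates of all observations, the variables $W_{1j,k}$ with $j\ge2$ and $k\le K$ are independent $\mathcal N(0,\hat\Sigma_{11,k}/n_k)$. When $|\hat\Sigma_{11,k}-1|\le15r_k$ for all $k$, each exceeds $2\lambda_k$ in absolute value with conditional probability $p^{-1/8+o(1)}$. Chebyshev's inequality then gives $\sum_kN_k\ge p^{9/5}$ with probability tending to one. On the intersection of these events, (6) gives, for some constant $c>0$,

$$
R_{11,\dagger}\ge c\,n^{-1/2}p^{9/5}\log p\asymp p^{1/20}\log p\to\infty .
$$

## References

Arroyo, J. and E. Hou (2016). Efficient distributed estimation of inverse covariance matrices. In *2016 IEEE Statistical Signal Processing Workshop*, pp. 1–5.

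Banerjee, O., L. El Ghaoui, and A. d'Aspremont (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *Journal of Machine Learning Research 9*, 485–516.

Bühlmann, P. and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

Friedman, J., T. Hastie, and R. Tibshirani (2008). Sparse inverse covariance estimation with the graphical Lasso. *Biostatistics 9*(3), 432–441.

Graczyk, P., B. Kołodziejek, H. Nakashima, and M. Wilczyński (2025). From graphical Lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353.

Janková, J. and S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics 9*(1), 1205–1229.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics 28*(5), 1302–1338.

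Nezakati, E. and E. Pircalabelu (2023). Unbalanced distributed estimation and inference for the precision matrix in Gaussian graphical models. *Statistics and Computing 33*, 47.

Nezakati, E. and E. Pircalabelu (2024). Estimation and inference in sparse multivariate regression and conditional Gaussian graphical models under an unbalanced distributed setting. *Electronic Journal of Statistics 18*(1), 599–652.

Ravikumar, P., M. J. Wainwright, G. Raskutti, and B. Yu (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics 5*, 935–980.

van de Geer, S. (2014). Statistical theory for high-dimensional models. arXiv:1409.8557.

Zhang, Y., J. C. Duchi, and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research 14*, 3321–3363.
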